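\documentclass[a4paper,reqno]{amsart}
\usepackage[british]{babel}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools,mathrsfs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{example}[1]{\par\medskip\noindent\textit{#1}.\enskip}{\hfill$\diamond$\par\medskip}

\newcommand{\U}{\mathscr{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\acc}{\trianglerighteq}
\newcommand{\des}{\blacktriangleright}
\newcommand{\Exp}{\mathrm{E}}
\newcommand{\Rev}{\mathrm{R}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\face}{face}
\DeclareMathOperator{\tr}{Tr}

\title[From belief change to Jordan algebras and L\"uders' rule]{From AGM-like belief change to Jordan algebras and L\"uders' rule, in finite dimensions}
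\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Coussement, De Cooman and De Vos have proposed a theory of conditioning in which uncertain rewards form an ordered linear space and events are projections on it, with classical and quantum probability as examples.
We determine which examples there are once the first AGM postulate is imposed: revising a purely logical belief state must produce a purely logical belief state.
We work in finite dimensions, with a closed and pointed ordering cone, and add one axiom to theirs: the vanishing of a non-negative reward is an event, called a proposition.
The postulate can then be met exactly when the space is a direct sum of copies of the real line, of generalised bits (which have strictly convex state spaces), and of spaces of Hermitian matrices: real, complex or quaternionic of order at least three, or octonionic of order three.
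No negation, orthogonality, symmetry or spectral decomposition is assumed.
If the space is irreducible and of rank at least three, the postulate forces conditioning on propositions to follow L\"uders' rule.
In rank at least three, adding the fourth AGM postulate for logical belief states leaves only classical probability with Bayes' rule.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
The postulates of Alchourr\'on, G\"ardenfors and Makinson (AGM) \cite{agm,gardenfors} describe how a logical theory should change when new information arrives.
De Cooman \cite{cooman} carried them over to general belief models.
Coussement, De Cooman and De Vos \cite{cdd1,cdd2} then used them to examine conditioning in the Accept-Desirability framework of Quaeghebeur et al.\ \cite{quaeghebeur}.
In their account, uncertain rewards, or \emph{options}, are vectors in an abstract ordered space, and an event is a projection that calls options off.
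Eight axioms govern these projections \cite{cdd2}, and none of them says that an event has a negation.

Gambles and quantum measurements both fit this account, but they enter it as examples that are known beforehand.
Other decision-theoretic treatments of quantum probability \cite{benavoli,devos} also take the Hilbert space as given.
So two questions remain.
Which other theories of probability does the abstract framework contain?
And can requirements on belief change explain what is special about the two familiar ones?

We answer these questions for finite-dimensional option spaces with a closed and pointed ordering cone, under one extra axiom: for every non-negative option, the statement that it pays nothing is an event.
The requirement that matters turns out to be the \emph{first} AGM postulate, closure, which says that a revised theory is again a theory.
In a probabilistic setting this is a real restriction, because calling off might turn purely logical knowledge into numerical beliefs that no proposition expresses.
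We show that ruling this out produces Hermitian matrices from axioms that mention neither a product nor an inner product.

Section~\ref{sec:framework} recalls the framework.
In Section~\ref{sec:propositions} we introduce propositions, and translate the closure postulate into a property of the faces of a convex cone.

Section~\ref{sec:structure} contains the main result.
Under the assumptions above, closure can be met if and only if the option space is a direct sum of classical outcomes, generalised bits and simple Euclidean Jordan algebras of rank at least three.
We show by counterexamples what happens when assumptions are dropped, and compare the result with the reconstructions of quantum theory by Alfsen and Shultz \cite{as}, Araki \cite{araki} and others.
Those closest to it assume a negation and a symmetry principle, and we need neither.

In Section~\ref{sec:luders} we find that closure also determines the conditioning rule: on an irreducible space of rank at least three, conditioning on a proposition is L\"uders' rule.
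In Section~\ref{sec:bayes} we add the \emph{fourth} AGM postulate for logical belief states.
In rank at least three, this leaves only gambles, called off by indicators.

Section~\ref{sec:conclusion} concludes.
The proofs are in the Appendix.

\section{Options, events and belief change}\label{sec:framework}
The notions in this section come from \cite{cdd2}.

\subsection{Options and AD-models}
An agent, You, assesses options in a real linear space $\U\neq\{0\}$.
Some options are acceptable whatever You believe.
They form a convex cone $\U_{\geq0}$, which defines an ordering $\geq$.
\emph{Throughout the paper, $\U$ is finite-dimensional, and $\U_{\geq0}$ is closed and pointed, with non-empty interior $\U_{\gtrdot0}$.}
We fix a \emph{unit option} $\one\in\U_{\gtrdot0}$.\footnote{Finite dimension, closedness and pointedness are what we add to the background assumptions BG1--BG3 in \cite{cdd2}.}

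An \emph{Accept-Desirability model}, or \emph{AD-model}, $M=\langle M_\acc;-M_\des\rangle$ consists of a convex cone $M_\acc\supseteq\U_{\geq0}$ of acceptable options and a convex cone $M_\des\supseteq\U_{\gtrdot0}$ of desirable ones, such that
\[
M_\des\subseteq M_\acc,\quad 0\notin M_\des\quad\text{and}\quad M_\acc+M_\des\subseteq M_\des.
\]
Models are ordered by componentwise inclusion.
The smallest one is the \emph{background} $V\coloneqq\langle\U_{\geq0};-\U_{\gtrdot0}\rangle$.

Most of our work takes place in the \emph{state cone}
\[
C\coloneqq\{x\in\U^*\colon x(u)\geq0\text{ for all }u\geq0\},
\]
which is closed and pointed, and spans the dual space $\U^*$.
Its elements with $x(\one)=1$ are the \emph{coherent previsions}.
A \emph{face} of $C$ is a convex subcone $F\ni0$ such that $x+y\in F$ with $x,y\in C$ implies $x,y\in F$.
The \emph{rank} $r(F)$ is the greatest length $r$ of a chain of faces $\{0\}\subsetneq F_1\subsetneq\dots\subsetneq F_r=F$, and the rank of $\U$ is $r(C)$.
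The faces of rank one are the extreme rays.
We call their elements, zero included, \emph{pure}.

\subsection{Events}
An \emph{event system} is a set $\mathscr{E}$ of maps $u\mapsto e*u$ on $\U$, where $e*u$ is the option $u$, called off unless $e$ occurs.
Let $I_e\coloneqq\{u\colon e*u=0\}$.
Write $e\sqsubseteq f$ if $e*u=e*(f*u)=f*(e*u)$ for all $u$, and write $u>0$ if $u\geq0$ and $u\neq0$.
The axioms are, for all $e,f\in\mathscr{E}$:
\begin{enumerate}[label=E\arabic*.,leftmargin=*]
\item $u\mapsto e*u$ is linear;\hfill[Linearity]
\item $e*(e*u)=e*u$ for all $u$;\hfill[Idempotency]
\item $u\geq0$ implies $e*u\geq0$;\hfill[Monotonicity]
\item the identity map is an event;\hfill[Unit Event]
\item the zero map is an event;\hfill[Null Event]
\item if $f*u\neq0$ whenever $e*u>0$, then $e\sqsubseteq f$;\hfill[Event Ordering]
\item $e*\one\leq\one$;\hfill[Unit Option]
\item $I_e+I_f=I_{e\sqcap f}$ for some event $e\sqcap f$.\hfill[Kernel Sum]
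\end{enumerate}

\begin{example}{Classical probability}
Here $\U=\R^{\mathscr{X}}$ is the space of gambles on a finite set $\mathscr{X}$, ordered pointwise, and $\one$ is the constant $1$.
A subset $E$ acts by multiplication with its indicator $\mathbb{I}_E$.
The rank is $|\mathscr{X}|$.
\end{example}

\begin{example}{Quantum probability}
Here $\U$ is the space of complex Hermitian $n\times n$ matrices with the semidefinite ordering, and $\one$ is the identity.
An orthogonal projector $P$ acts by $A\mapsto PAP$.\footnote{Events of the form $A\mapsto\sum_kP_kAP_k$ are also admitted in \cite{cdd2}. We leave them out, because that larger collection violates E8: for two mutually unbiased bases of a qubit, the kernels sum to the space of traceless matrices, which is not the kernel of any such map. Our proofs invoke E6 and E8 only for pairs of propositions, as defined in Section~\ref{sec:propositions}.}
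The rank is $n$.
\end{example}

\subsection{Expansion and revision}
Learning that $e$ has occurred makes You indifferent to the options in $I_e$.
A model $M$ is \emph{consistent} with $e$ if $0\notin M_\des+I_e$, and its \emph{expansion} is then
\[
\Exp(M|e)\coloneqq\langle M_\acc+I_e;-(M_\des+I_e)\rangle.
\]
Events consistent with $V$ are \emph{regular}.
With $S\Vert e\coloneqq\{u\colon e*u\in S\}$, the \emph{revision} of $M$ by a regular event $e$ is
\[
\Rev(M|e)\coloneqq
\begin{cases}
\bigl\langle M_\acc\Vert e;-\bigl(M_\des\Vert e\cup(\U_{\gtrdot0}+M_\acc\Vert e)\bigr)\bigr\rangle
&\text{if }0\notin\U_{\gtrdot0}+M_\acc\Vert e\\
\Exp(V|e)&\text{otherwise.}
\end{cases}
\]
For a coherent prevision $x$ with $x(e*\one)>0$, the corresponding conditional prevision is
\begin{equation}\label{eq:conditional}
x(u|e)=\frac{x(e*u)}{x(e*\one)}.
\end{equation}

\section{Propositions and the closure postulate}\label{sec:propositions}

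\subsection{Propositions}
The null and unit events satisfy E1--E8 by themselves, on any option space.
To draw conclusions about $\U$, we therefore need an axiom that supplies events.
Let
\[
C_e\coloneqq\{x\in C\colon x(u)=0\text{ for all }u\in I_e\}
\]
be the cone generated by the previsions that already take $e$ for granted.
We require that `this non-negative option pays nothing' should be an event:
\begin{enumerate}[label=E\arabic*.,start=9,leftmargin=*]
\item for each $u\geq0$ there is an event $e$ with $C_e=\{x\in C\colon x(u)=0\}$.\hfill[Zero Sets]
\end{enumerate}
We call the events that arise in this way \emph{propositions}.
Other events may be present, but play no part in what follows.

\begin{example}{Classical and quantum probability \textup{(continued)}}
For a gamble $f\geq0$, the proposition in E9 is the set where $f$ vanishes.
For a matrix $A\geq0$, it is the projector onto the null space of $A$.
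\end{example}

The adjoints of the propositions have a simple description.

\begin{proposition}\label{prop:faces}
Assume \textup{E1--E9}.
Then $e\mapsto C_e$ is a bijection between the propositions and the faces of $C$.
If we let $(T_Fx)(u)\coloneqq x(e*u)$ for $F=C_e$, then for all faces $F$ and $G$:
\begin{enumerate}[label={\upshape T\arabic*.},leftmargin=*]
\item $T_F$ is a linear projection onto $\spn F$, and $T_FC=F$;
\item $(T_Fx)(\one)\leq x(\one)$ for all $x\in C$;
\item $\spn(F\cap G)=\spn F\cap\spn G$;
\item $T_FT_G=T_F$ if $F\subseteq G$.
\end{enumerate}
Conversely, if \textup{T1--T4} hold for a family of maps $T_F$, then their adjoints form an event system that satisfies \textup{E1--E9}.
\end{proposition}

\subsection{Propositional AD-models}
We now single out the belief states in which You know a proposition and nothing else.

\begin{definition}
An AD-model is \emph{propositional} if it equals $\Exp(V|e)$ for some regular proposition $e$.
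A maximal propositional model is called \emph{complete}.
\end{definition}

For gambles on a finite set, these are the propositional models of \cite[Section~7]{cdd2}, which represent consistent, deductively closed theories.
To compute with them, we associate with any closed convex cone $\{0\}\neq D\subseteq C$ the model $M[D]$ given by
\[
M[D]_\acc\coloneqq\{u\colon(\forall x\in D)\,x(u)\geq0\},\quad
M[D]_\des\coloneqq\{u\colon(\forall x\in D\setminus\{0\})\,x(u)>0\}.
\]
By separation, $M[D]\subseteq M[D']$ if and only if $D'\subseteq D$.

\begin{proposition}\label{prop:revision}
Assume \textup{E1--E9}.
The propositional models are the $M[G]$ for the non-zero faces $G$.
Let $e$ be a regular proposition with face $F$.
Then $M[G]$ is consistent with $e$ if and only if $F\cap G\neq\{0\}$, in which case $\Exp(M[G]|e)=M[F\cap G]$.
Moreover,
\[
\Rev(M[G]|e)=
\begin{cases}
M[\,\overline{T_FG}\,]&\text{if }T_FG\neq\{0\}\\
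M[F]&\text{otherwise.}
\end{cases}
\]
\end{proposition}

The first AGM postulate, $\mathrm{K}^*1$ in \cite{gardenfors}, demands that revising a theory should yield a theory.
Its counterpart BR1 in \cite{cdd2} only demands an AD-model.
We go back to the original demand, and also consider a weaker form of it:
\begin{enumerate}[leftmargin=3em]
\item[CL.] $\Rev(M|e)$ is propositional for all propositional $M$ and all regular propositions $e$;\hfill[Closure]
\item[WCL.] $\Rev(M|e)$ is propositional for all complete $M$ and all regular propositions $e$.\hfill[Weak Closure]
\end{enumerate}
Complete models correspond to extreme rays.
By Proposition~\ref{prop:revision}, WCL is therefore equivalent to
\begin{enumerate}[label=T\arabic*.,start=5,leftmargin=*]
\item every $T_F$ maps pure elements to pure elements.
\end{enumerate}

\section{The option spaces that allow for closure}\label{sec:structure}

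\subsection{The classification}
We write $C=F\oplus G$ if $C=F+G$ for faces $F,G$ whose spans meet only in $0$.
A non-zero cone is \emph{irreducible} if it has no such decomposition with $F$ and $G$ both non-zero.
Every state cone is a direct sum of irreducible faces, its \emph{sectors}, and the ordered space $\U$ splits accordingly.
Three kinds of sector will occur:
\begin{itemize}[leftmargin=*]
\item a \emph{classical outcome} is a single ray;
\item a \emph{generalised bit} is a cone of rank two and dimension at least three, that is, a cone over a strictly convex body of dimension at least two;
\item a \emph{matrix sector} is linearly isomorphic to the cone of positive semidefinite Hermitian $n\times n$ matrices over $\R$, $\mathbb{C}$ or the quaternions with $n\geq3$, or over the octonions with $n=3$.
\end{itemize}
The matrix sectors are the cones of squares of the simple Euclidean Jordan algebras of rank at least three \cite[Chapter~V]{fk}.
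Classical probability is the case where all sectors are rays.
The qubit is the generalised bit whose previsions form a three-dimensional ball.

The heart of the paper is a statement about convex cones.

\begin{theorem}\label{thm:cones}
Suppose that the finite-dimensional state cone $C$ carries maps $T_F$, one for each face, such that \textup{T1}, \textup{T2}, \textup{T3} and \textup{T5} hold.
Then every sector of $C$ is a classical outcome, a generalised bit or a matrix sector.
\end{theorem}

It leads to the answer to our first question.

\begin{theorem}\label{thm:main}
For a finite-dimensional option space with a closed and pointed ordering cone and a unit option, the following statements are equivalent:
\begin{enumerate}[label={\upshape(\roman*)},leftmargin=*]
\item some event system on it satisfies \textup{E1--E9} and \textup{WCL};
\item some event system on it satisfies \textup{E1--E9} and \textup{CL};
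\item every sector of its state cone is a classical outcome, a generalised bit or a matrix sector.
\end{enumerate}
\end{theorem}

Where do the matrices come from?
Take an irreducible cone of rank at least three, and project it onto a maximal proper face $H$ of least dimension.
By T5, every decomposition of a relative interior element of $H$ lifts to its preimages.
The support function of the fibre over $x\in H$ is therefore linear in $x$.
By the Kernel Sum axiom, the fibres over different extreme rays extend in independent directions, apart from one direction that they all share.
The Unit Option axiom forces $H$ to have curved faces of rank two, and these contain four linearly dependent pure elements.
So we obtain a linear relation between four support functions.
Taking finite differences, as in the classical proof of the Darmois--Skitovich theorem \cite[Chapter~3]{klr}, shows that these functions are quadratic forms.
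This exhibits the cone as a cone of semidefinite matrices, which we then prove to be self-dual and homogeneous.

\subsection{What the assumptions exclude}
We saw above that Theorem~\ref{thm:main} needs a supply of events.
The following counterexamples show that closure, E8 and E7 are needed as well.
Each cone is irreducible, of rank three and of dimension less than six, so none appears in our list.
In the first two, we describe the $T_F$ for $F\neq\{0\}$ as affine maps of the set of coherent previsions.

\begin{example}{Counterexample without closure}
Take the half-disc $\{(a,b)\colon a^2+b^2\leq1,b\geq0\}$.
For an extreme point, use the constant map to that point.
For the diameter, use $(a,b)\mapsto(a,0)$.
Then T1--T4 hold.
But revising the complete theory $(0,1)$ by the diameter gives an equal mixture of its two endpoints.
\end{example}

\begin{example}{Counterexample without \textup{E8}}
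Take a square, with constant maps for its vertices and orthogonal projections for its edges.
Then T1, T2, T4 and T5 hold.
But the faces for two opposite edges span two-dimensional subspaces of $\R^3$, so T3 fails.
\end{example}

\begin{example}{Counterexample without \textup{E7}}
Let $C$ consist of the real positive semidefinite $3\times3$ matrices $X$ with $X_{23}=0$.
Its extreme rays are spanned by the matrices $vv^\top$ with $v=(1,0,0)$, $v=(a,1,0)$ and $v=(b,0,1)$, which we call $h$, $p_a$ and $q_b$.
Project onto these rays by $X\mapsto X_{11}h$, $X\mapsto X_{22}p_a$ and $X\mapsto X_{33}q_b$.
The faces of rank two are the two principal $2\times2$ blocks that contain $h$, and the cones spanned by a pair $p_a,q_b$.
Project onto a block by deleting the other entries, and onto a pair by $X\mapsto X_{22}p_a+X_{33}q_b$.
Comparing entries shows that T1, T3, T4 and T5 hold.
But these maps are not uniformly bounded, so T2 fails for every choice of unit option.
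\end{example}

\subsection{Closure and the literature}
Preservation of pure states is an old axiom in the foundations of quantum theory.
The closest earlier result is the characterisation of Jordan state spaces by Alfsen and Shultz \cite[Chapter~9]{as}; see also Araki \cite{araki}.
In finite dimensions, it assumes that every exposed face is the range of a \emph{filter}, that filters preserve purity, and that transition probabilities between pure states are symmetric.
A filter satisfies T1 and T2.
It also comes with a complementary filter, which provides a negation, and it is \emph{neutral}: for $x\in C$, $(T_Fx)(\one)=x(\one)$ only if $x\in F$.
Neutrality implies T3.\footnote{By T2, the Ces\`aro means of the powers of $T_FT_G$ converge to a positive projection onto the fixed space of $T_FT_G$. This space includes $\spn F\cap\spn G$, and is spanned by fixed elements of $C$. Such an element $x$ lies in $F$, and $x(\one)\leq(T_Gx)(\one)\leq x(\one)$, so it lies in $G$ too.}
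So Theorem~\ref{thm:cones} removes complementation and symmetry, and weakens neutrality.
The only price is that sectors of rank two need not be cones over balls.

Barnum, M\"uller and Ududec \cite{bmu} obtain Jordan algebras from purity preservation together with spectral decompositions and a strong symmetry postulate.
Barnum and Hilgert \cite{bh} show that these last two assumptions suffice.
Niestegge \cite{niestegge} starts from conditional probabilities on an orthomodular logic, and assumes spectral decompositions, symmetric transition probabilities and the absence of third-order interference.
Other routes pass through homogeneity of the cone, either as an assumption \cite{buw} or as a consequence of postulates on retrodiction \cite{retro}.

In convex geometry, cones that satisfy T1 alone are known as projectionally exposed \cite{lrs}.
Labardini-Fragoso, Neumann-Coto and Takane \cite{lnt} relate cones with modular face lattices to matrix cones, up to homeomorphism.
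We assume no lattice law, and our proof does not coordinatise a projective geometry.

\section{Special case: matrix sectors and L\"uders' rule}\label{sec:luders}
Theorem~\ref{thm:main} identifies the options.
We now show that closure also tells us how they are called off.

Let $S$ be a matrix sector.
Since its cone is homogeneous, we can identify the corresponding summand $J$ of $\U$ with a Jordan algebra of Hermitian matrices in such a way that the component of $\one$ is the identity matrix.
We identify $\spn S$ with $J$ through $x(u)=\tr(x\circ u)$, where $x\circ u\coloneqq(xu+ux)/2$.
For an idempotent $c\in J$, let
\[
P_cu\coloneqq2c\circ(c\circ u)-c\circ u.
\]
Outside the octonionic case, this is simply $cuc$.
The faces of $S$ are the cones $P_cS$.

\begin{theorem}\label{thm:luders}
Assume \textup{E1--E9} and \textup{WCL}.
Let $S$ be a matrix sector, and let $F$ be a face of $C$ with $F\cap S=P_cS$ and $c\neq0$.
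Then $T_Fx=P_cx$ for all $x\in S$.
\end{theorem}

Combining this with Theorem~\ref{thm:main} and Equation~\eqref{eq:conditional}, we arrive at the following conclusion.

\begin{corollary}\label{cor:luders}
Assume \textup{E1--E9} and \textup{WCL}, and let the finite-dimensional state cone be irreducible and of rank at least three.
Then $\U$ is a simple Euclidean Jordan algebra with unit $\one$, ordered by its cone of squares.
The propositions are exactly the maps $u\mapsto P_cu$ for its idempotents $c$.
A coherent prevision with density $\rho$ gives such a proposition the probability $\tr(\rho\circ c)$.
If this probability is positive, the conditional prevision has density $P_c\rho/\tr(P_c\rho)$.
\end{corollary}

These are Born's rule and L\"uders' rule.
It follows that every proposition $c$ has a negation $\one-c$, and that transition probabilities are symmetric, although we assumed neither.

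\begin{example}{Quantum probability \textup{(continued)}}
Even when the Hilbert space is given, E1--E9 alone do not imply L\"uders' rule.
With each non-zero projector $P$, associate the map
\[
\rho\mapsto P\rho P+\tr\bigl(\rho(\one-P)\bigr)\frac{P}{\tr P}.
\]
These maps satisfy T1--T4.
It is closure that excludes them when $n\geq3$.
\end{example}

\section{Special case: the fourth postulate and Bayes' rule}\label{sec:bayes}
The fourth AGM postulate asks that revision should lose nothing when the new information is consistent with the old.
It fails for general AD-models \cite[Section~6]{cdd2}, so we impose it only on propositional ones:
\begin{enumerate}[leftmargin=3em]
\item[PR.] $\Exp(M|e)\subseteq\Rev(M|e)$ for all propositional $M$ and all propositions $e$ consistent with $M$.\hfill[Preservation]
\end{enumerate}

\begin{theorem}\label{thm:bayes}
Assume \textup{E1--E9}, and let the finite-dimensional option space have rank at least three.
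Then \textup{WCL} and \textup{PR} both hold if and only if $\U$ is, up to a unit-preserving order isomorphism, the space of gambles on a finite set, with the propositions acting as $f\mapsto\mathbb{I}_Ef$.
In that case, Equation~\eqref{eq:conditional} for propositions is Bayes' rule.
\end{theorem}

\begin{example}{Classical probability \textup{(continued)}}
Order $\mathscr{X}$ linearly.
For non-empty $E\subseteq\mathscr{X}$, let $T_E$ fix the point masses in $E$ and move all other point masses to $\min E$.
This is an instance of Lewis's imaging \cite{lewis}, and it satisfies E1--E9 and CL.
So closure leaves some freedom in the treatment of sectors that a proposition excludes altogether, and in the classical case PR removes it.
\end{example}

\section{Conclusion}\label{sec:conclusion}
In finite dimensions, and with zero sets as events, two AGM postulates account for the two running examples of the abstract theory of conditioning.
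Closure restricts the option space to Jordan algebras and generalised bits, and enforces L\"uders' rule on irreducible spaces of rank at least three.
Preservation then separates classical probability from all other theories of rank at least three.

These results have limits.
By Theorem~\ref{thm:main}, closure cannot restrict the shape of a generalised bit, and it cannot prefer the complex numbers to the reals or the quaternions.
That takes a further principle, for instance one about composite systems \cite{bw}.
Our proof also compares dimensions of faces, so we make no claim about infinite-dimensional option spaces.

\appendix
\section{Proofs}
Besides elementary convexity \cite{rockafellar} and invariance of domain, we use the following classical results.
\begin{itemize}[leftmargin=*]
\item A non-empty closed convex set that includes no affine line is the sum of its recession cone and the convex hull of its extreme points \cite[Theorem~18.5]{rockafellar}.
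\item Fr\'echet's theorem: a continuous function on $\R^n$ whose third differences all vanish is a polynomial of degree at most two \cite[Chapter~15]{kuczma}.
\item The Koecher--Vinberg theorem: a homogeneous self-dual cone is the cone of squares of a Euclidean Jordan algebra, which is simple when the cone is irreducible \cite[Chapter~III]{fk}.
\item The spectral theorem, Peirce decomposition and classification for these algebras \cite[Chapters~III--V]{fk}.
In particular, faces correspond to idempotents and extreme rays to primitive idempotents, so the Jordan rank is the rank of the cone.
A simple algebra of rank $k\geq2$ has a constant $d\geq1$ such that its faces of rank $j$ have dimension $j+dj(j-1)/2$.
Its primitive idempotents form a compact manifold of dimension $d(k-1)$, namely a sphere or a projective space.
\end{itemize}

\subsection{For Section~\ref{sec:propositions}}

\begin{proof}[Proof of Proposition~\ref{prop:faces}]
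By E1--E3, the adjoint $T$ of any event $e$ is a projection onto the annihilator $I_e^\perp$, and $TC\subseteq C$.
Hence $TC=C\cap I_e^\perp=C_e$, and this cone spans $I_e^\perp$.

By E9, the cones $C_e$ of the propositions are the exposed faces.
We show that all faces are exposed.
Let $F$ be exposed by $u\geq0$, let $T$ be a projection with $TC=F$, and let $G$ be a maximal proper face of $F$.
A supporting hyperplane at a relative interior element of $G$ gives an option $v$ that is non-negative on $F$ and, by maximality, vanishes there exactly on $G$.
Then $x\mapsto x(u)+(Tx)(v)$ is non-negative on $C$ and vanishes there exactly on $G$.
So $G$ is exposed, and every face is reached from $C$ in finitely many such steps.

If $C_e\subseteq C_f$, then $I_f\subseteq I_e$, so $e\sqsubseteq f$ by E6.
This gives injectivity and T4.
We have already proved T1, and T2 is E7.
By E8, $\spn F\cap\spn G$ is of the form $I_{e\sqcap f}^\perp$.
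It is therefore spanned by its intersection with $C$, which is $F\cap G$.
This is T3.

Conversely, assume T1--T4, and let $e_F$ be the adjoint of $T_F$.
Then T1 gives E1--E5 and E9, T2 gives E7, and T3 gives E8.
All faces are exposed, by the argument above.
If $F\not\subseteq G$ and $u\geq0$ exposes $G$, then $e_F*u>0$ while $e_G*u=0$.
So the premise of E6 implies $F\subseteq G$, and then $T_FT_G=T_F=T_GT_F$ by T4 and T1.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:revision}]
Since the coherent previsions in $D$ form a compact set, $u\in M[D]_\des$ if and only if $u-\alpha\one\in M[D]_\acc$ for some $\alpha>0$.
Hence $M[D]_\des=\U_{\gtrdot0}+M[D]_\acc$.

For any event $f$, the decomposition $u=f*u+(u-f*u)$ and E3 show that $\U_{\geq0}+I_f=\{u\colon f*u\geq0\}$.
This is the set of options that are non-negative on $C_f$.
So $f$ is regular exactly when $C_f\neq\{0\}$, and then $\Exp(V|f)=M[C_f]$.
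This identifies the propositional models.
If $G=C_f$, then expanding $M[G]$ by $e$ amounts to expanding $V$ by $e\sqcap f$, by E8.
As $C_{e\sqcap f}=F\cap G$, the claims about expansion follow.

The set $M[G]_\acc\Vert e$ consists of the options that are non-negative on $T_FG$.
If $T_FG=\{0\}$, it is all of $\U$, and the revision is $\Exp(V|e)=M[F]$.
Otherwise it is $M[D]_\acc$ for $D\coloneqq\overline{T_FG}$, and adding $\U_{\gtrdot0}$ gives $M[D]_\des\not\ni0$.
It remains to check that $M[G]_\des\Vert e\subseteq M[D]_\des$.
If $e*u\in M[G]_\des$, then $e*u-\alpha\one\in M[G]_\acc$ for some $\alpha>0$.
By E7, $e*(u-\alpha\one)\in M[G]_\acc$ as well, so $u-\alpha\one\in M[D]_\acc$.
\end{proof}

\subsection{For Section~\ref{sec:structure}: ranks and fibres}
Call a cone \emph{admissible} if it carries maps satisfying T1, T2, T3 and T5.
Each face of an admissible cone is admissible in its own span, by restriction.
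In Lemmas~\ref{lem:lift}--\ref{lem:jordan}, $C$ is any admissible cone.

We call faces of rank one, two and three \emph{points}, \emph{lines} and \emph{planes}.
We write $F\vee G$ for the smallest face that includes $F$ and $G$, $\ri$ for relative interior, and $\face(x)$ for the unique face with $x\in\ri\face(x)$.
Then $\face(x+y)=\face(x)\vee\face(y)$.
Let $g(F)$ be the least number of points whose join is $F$.
We shall often use three simple facts.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Every $x\in F$ is a sum of at most $r(F)$ pure elements.
Indeed, if $x\neq0$, subtract from it the largest possible multiple of a non-zero pure element of $\face(x)$.
The remainder lies in a smaller face, so we can use induction.
\item If $x$ is a sum of $j$ pure elements, then $g(\face(x))\leq j$.
In particular, $g(F)\leq r(F)$.
\item If $F\cap G=\{0\}$ and each point of $C$ lies in one of the faces $F$ and $G$, then $C=F\oplus G$.
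This follows from (a) and T3.
\end{enumerate}

\begin{lemma}\label{lem:lift}
Let $T$ be one of the maps $T_F$, let $G,H$ be faces with $TG\subseteq H$, and let $x\in TG\cap\ri H$.
Let $y$ be any extreme point of the convex set $G\cap T^{-1}(x)$, and $Y\coloneqq\face(y)\subseteq G$.
Then $T$ is injective on $\spn Y$, so $\dim Y\leq\dim H$, and $r(Y)\geq g(H)$.
If both inequalities are equalities, then $TY=H$.
\end{lemma}

\begin{proof}
If $v\in\spn Y$ and $Tv=0$, then $y\pm\epsilon v\in G\cap T^{-1}(x)$ for small $\epsilon>0$, so $v=0$.
By (a) and T5, $x=Ty$ is a sum of at most $r(Y)$ pure elements, so $g(H)\leq r(Y)$.

In the case of equality, $T$ is a bijection from $\spn Y$ to $\spn H$.
An element of the relative boundary of $Y$ is a sum of fewer than $g(H)$ pure elements, so its image is not in $\ri H$.
Hence the non-empty set $TY\cap\ri H$ is both open and closed in $\ri H$.
It therefore equals $\ri H$, and since $TY$ is closed, $TY=H$.
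\end{proof}

Now let $r(C)=k+1\geq2$.
Among the faces of rank $k$, choose one of least dimension.
We denote it by $H$, and let $T\coloneqq T_H$.
For $x\in H$ and faces $F\subseteq H$, define
\[
\Phi_x\coloneqq C\cap T^{-1}(x),\quad
F^+\coloneqq C\cap T^{-1}(F),\quad
N_F\coloneqq\spn F^+\cap\ker T.
\]
Then $F^+$ is a face with $F^+\cap H=F$, and $\Phi_x\subseteq x+N_F$ for $x\in F$.
The face $Z\coloneqq C\cap\ker T$ is the recession cone of every fibre $\Phi_x$.
We write $N_0\coloneqq N_{\{0\}}=\spn Z$.
Since $T(\ri C)=\ri H$, every fibre over $\ri H$ meets $\ri C$.

\begin{lemma}\label{lem:fibres}
Every face $F$ of an admissible cone satisfies $g(F)=r(F)$.
Moreover, with the notation above:
\begin{enumerate}[label={\upshape(\roman*)},leftmargin=*]
\item $Z$ is $\{0\}$ or a point;
\item if $x_1,\dots,x_n\in H$ and $x=\sum_ix_i\in\ri H$, then $\Phi_x=\sum_i\Phi_{x_i}$;
\item if the points $q_1,\dots,q_k$ have join $H$, then $\ker T/N_0=\bigoplus_iN_{q_i}/N_0$.
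\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on the rank.
In rank at most one, $g=r$ is trivial.
So assume that $g=r$ for all proper faces of $C$.
We first prove (i)--(iii), and then that $g(C)=k+1$.

(i) A chain $\{0\}\subsetneq F_1\subsetneq\dots\subsetneq F_k=H$ gives a chain $Z\subsetneq F_1^+\subsetneq\dots\subsetneq F_k^+=C$.
Hence $r(Z)+k\leq k+1$.

(ii) The sum $\sum_i\Phi_{x_i}$ is a convex subset of $\Phi_x$ that is stable under adding elements of $Z$.
So it suffices to show that it contains each extreme point $y$ of $\Phi_x$.
Apply Lemma~\ref{lem:lift} with $G=C$.
The face $Y$ is proper because $\dim Y\leq\dim H$, and $r(Y)\geq g(H)=k$, so $r(Y)=k$.
By the choice of $H$, $\dim Y=\dim H$.
Hence $T$ maps $Y$ bijectively onto $H$, and $y$ is the sum of the preimages in $Y$ of the $x_i$.

(iii) Let $x_i$ span $q_i$ and let $x\coloneqq\sum_ix_i\in\ri H$.
Since $\Phi_x$ meets $\ri C$, the set $\Phi_x-x$ spans $\ker T$.
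By (ii), $\ker T=\sum_iN_{q_i}$.
Next, $(F\cap G)^+=F^+\cap G^+$, so T3 gives
\begin{equation}\label{eq:meet}
N_F\cap N_G=N_{F\cap G}\quad\text{for all faces }F,G\subseteq H.
\end{equation}
As $g(H)=k$, no $q_i$ lies in $q_1\vee\dots\vee q_{i-1}$.
So $N_{q_i}$ meets $N_{q_1}+\dots+N_{q_{i-1}}\subseteq N_{q_1\vee\dots\vee q_{i-1}}$ only in $N_0$, and the sum is direct modulo $N_0$.

Finally, suppose towards contradiction that $y=y_1+\dots+y_k\in\ri C$ with all $y_i$ pure.
The $x_i\coloneqq Ty_i$ are pure, and their sum $x$ lies in $\ri H$.
Since $g(H)=k$, they are all non-zero, and span points $q_i$ with join $H$.

If $Z$ is spanned by $h\neq0$, then $y-\epsilon h\in\Phi_x$ for some $\epsilon>0$.
By (ii), $y-\epsilon h=\sum_iy_i'$ with $y_i'\in\Phi_{x_i}$.
By (iii), $y_i-y_i'=\epsilon_ih$ for real numbers $\epsilon_i$ with sum $\epsilon$.
Some $\epsilon_i$ is positive, and since $y_i=y_i'+\epsilon_ih$ is pure, $y_i\in Z$.
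This contradicts $x_i\neq0$.

If $Z=\{0\}$, take a non-zero $v\in\ker T$ so small that $y\pm v\in\Phi_x$.
Write $y\pm v=\sum_iy_i^\pm$ with $y_i^\pm\in\Phi_{x_i}$.
By (iii), $y_i^++y_i^-=2y_i$, so $y_i^\pm$ is a multiple of $y_i$.
Both have image $x_i\neq0$, so $y_i^\pm=y_i$.
This contradicts $v\neq0$.
\end{proof}

Because $g=r$, we obtain the \emph{covering property}:
\begin{equation}\label{eq:covering}
r(F\vee p)=r(F)+1\quad\text{for every face $F$ and every point }p\not\subseteq F.
\end{equation}
In particular, two distinct points lie on exactly one line.
Also, any one or two points of $H$ can be completed to $k$ points with join $H$.

\begin{lemma}\label{lem:apex}
Let $C$ be irreducible and of rank $k+1\geq3$.
Then $Z$ is a point, and the lines through $Z$ are the faces $q^+=q\vee Z$ for the points $q\subseteq H$.
\end{lemma}

\begin{proof}
Suppose that $Z=\{0\}$.
Fibres over $\ri H$ are not singletons.
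By Lemma~\ref{lem:fibres}(ii), any $k$ points with join $H$ therefore include a point $q$ with $q^+\neq q$.
Fix such a $q$.

We claim that $(q')^+=q'$ for every other point $q'\subseteq H$.
Complete $q_1\coloneqq q$ and $q_2\coloneqq q'$ to points $q_1,\dots,q_k$ with join $H$.
Let $x_i$ span $q_i$, and choose $y_1\in\Phi_{x_1}\setminus\{x_1\}$.
Then $y_1\notin H$, so $y\coloneqq y_1+\sum_ix_i\in\ri C$.
Consider any $x_2+v\in\Phi_{x_2}$, so that $v\in N_{q_2}$.
For small $\epsilon>0$, Lemma~\ref{lem:fibres}(ii) gives
\[
y-\epsilon v\in\Phi_{2x_1}+\Phi_{x_2}+\dots+\Phi_{x_k}.
\]
By Lemma~\ref{lem:fibres}(iii), the second summand must be $x_2-\epsilon v$.
So both $x_2+v$ and $x_2-\epsilon v$ lie in $C$.
As $x_2$ is pure, $v$ is a multiple of $x_2$, and $Tv=0$ gives $v=0$.
This proves the claim.

It follows that $q$ belongs to every set of $k$ points with join $H$.
With $H_1\coloneqq q_2\vee\dots\vee q_k$, Equation~\eqref{eq:covering} then shows that $q$ is the only point of $H$ outside $H_1$.
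Each point $p$ of $C$ lies in $(Tp)^+$, and $Tp$ is a point, so $p$ lies in $q^+$ or in $H_1$.
By (c), $C=q^+\oplus H_1$, a contradiction.

So $Z$ is a point.
Any point $q\subseteq H$ begins a chain of $k$ non-zero faces of $H$, which lifts to a chain $Z\subsetneq q^+\subsetneq\dots\subsetneq C$ of length $k+1$.
Hence $r(q^+)=2$ and $q^+=q\vee Z$.
Conversely, a line through $Z$ has another point $p$, and therefore equals $(Tp)^+$.
\end{proof}

\subsection{For Section~\ref{sec:structure}: the shape of lines}
Call a line \emph{flat} if it has dimension two, and \emph{round} otherwise.
A flat line has exactly two points.
A round line is irreducible, and its normalised pure elements form a topological sphere of positive dimension.

\begin{lemma}\label{lem:plane}
In an irreducible plane, all lines are round and have the same dimension.
\end{lemma}

\begin{proof}
We may take $C$ to be the plane.
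Then $H$ is a line of least dimension $\delta$, and by Lemma~\ref{lem:apex}, $Z$ is spanned by some $h$ with $h(\one)=1$.
For any two lines $K$ and $L$, Lemma~\ref{lem:lift} shows that
\begin{equation}\label{eq:lines}
T_LK\cap\ri L\neq\emptyset\ \Rightarrow\ \dim K\leq\dim L,
\end{equation}
because the face $Y\subseteq K$ there has rank two.

A line $K$ that avoids $Z$ has dimension $\delta$.
Indeed, two distinct points of $K$ are mapped by $T$ to distinct points of $H$, since otherwise $K$ would be some $q^+$.
So Equation~\eqref{eq:lines} applies with $L=H$.

Suppose that the lemma fails.
We claim that there are two lines through $Z$ of dimension greater than $\delta$.
If $\delta=2$, then $H$ has just two points $q$ and $q'$.
Were $(q')^+$ flat, (c) would give $C=q^+\oplus q'$.
So $(q')^+$ is round, and by symmetry so is $q^+$.
If $\delta\geq3$, then $H$ has infinitely many points.
Now $\dim q^+=2+\dim(N_q/N_0)$, so by Lemma~\ref{lem:fibres}(iii), $\dim q^++\dim(q')^+$ is the same for all pairs $q\neq q'$.
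Hence all lines through $Z$ have the same dimension, which exceeds $\delta$ because the lemma fails.
This proves the claim.

Let $K_1$ and $K_2$ be two such lines, and choose any points $p_i\subseteq K_i$ different from $Z$.
The line $L\coloneqq p_1\vee p_2$ avoids $Z$, so it has dimension $\delta$.
By Equation~\eqref{eq:lines}, the convex cone $T_LK_i$ misses $\ri L$, and so lies in a proper face of $L$.
As it includes $p_i$, it equals $p_i$.
Therefore $T_Lh\in p_1\cap p_2=\{0\}$.

So the linear functional $x\mapsto(T_Lx)(\one)$ is $0$ at $h$, and $1$ at the normalised element of $p_1$.
By T1 and T2, these functionals are bounded uniformly in $L$.
But $K_1$ is round, so the normalised element of $p_1$ can be chosen arbitrarily close to $h$.
This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:round}
Let $C$ be irreducible and of rank at least two.
Then all its lines have the same dimension $d+2$, with $d\geq1$, and all its non-zero faces are irreducible.
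\end{lemma}

\begin{proof}
In any admissible cone, write $p\approx q$ if the points $p$ and $q$ coincide or lie on a round line.
If two distinct round lines share a point, their join is a plane, by Equation~\eqref{eq:covering}.
This plane is irreducible: in any decomposition, each round line lies in a single summand, and it is the same summand for both.
By Lemma~\ref{lem:plane}, $\approx$ is therefore an equivalence relation, and round lines that meet have the same dimension.

We show by induction on the rank that all points of an irreducible $C$ are equivalent.
This is clear in rank at most two.
In higher rank, Lemma~\ref{lem:apex} applies, and by induction the points within each sector of $H$ are equivalent.
Write $H=H_1\oplus H_2$, where $H_1$ collects the sectors whose points are equivalent to $Z$, and $H_2$ the others.
Any point $p\neq Z$ of $C$ lies on the line $q\vee Z$, with $q\coloneqq Tp$.
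If $q\subseteq H_1$, then $p\subseteq H_1^+$.
If $q\subseteq H_2$, then this line is flat, so $p=q\subseteq H_2$.
Since also $Z\subseteq H_1^+$, (c) gives $C=H_1^+\oplus H_2$, and so $H_2=\{0\}$.
Hence all lines through $Z$ are round, and all points are equivalent to $Z$.

So all lines of $C$ are round.
Any two of them meet a common line, and therefore have the same dimension.
Finally, a reducible face would include a flat line, spanned by points in different summands.
\end{proof}

\subsection{For Section~\ref{sec:structure}: quadratic forms and Jordan algebras}
Let $C$ be irreducible and of rank $k+1\geq3$, and let $h$ span $Z$.
Choose a linear functional $\varphi$ that exposes the maximal face $H$, with $\varphi(h)=1$.
With $W\coloneqq\ker T\cap\ker\varphi$, we have
\[
\spn C=\spn H\oplus W\oplus\R h,
\]
and we write $(x,w,t)$ for $x+w+th$.
Note that $t=\varphi(x,w,t)\geq0$ on $C$.
For a point $q\subseteq H$, let $W_q\coloneqq N_q\cap W$.
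By Lemmas~\ref{lem:fibres}(iii), \ref{lem:apex} and~\ref{lem:round} and Equation~\eqref{eq:meet},
\begin{equation}\label{eq:spread}
\dim W_q=d,\quad\dim W=kd,\quad W_q\cap W_{q'}=\{0\}\text{ for }q\neq q'.
\end{equation}

\begin{lemma}\label{lem:quadratic}
There is an injective linear map $x\mapsto\psi_x$ from $\spn H$ to the quadratic forms on $W^*$ such that:
\begin{enumerate}[label={\upshape(\roman*)},leftmargin=*]
\item if $x$ spans a point $q$, then $\psi_x(\theta)$ depends only on the restriction of $\theta$ to $W_q$;
\item $\psi_x$ is positive definite for $x\in\ri H$, and positive semidefinite exactly for $x\in H$;
\item $(x,w,t)\in C$ if and only if $\psi_x(\theta)+2s\theta(w)+s^2t\geq0$ for all $\theta\in W^*$ and $s\in\R$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $x\in H$ and $\theta\in W^*$, let
\[
\psi_x(\theta)\coloneqq\sup\{2\theta(w)-t\colon(x,w,t)\in C\}.
\]
This is finite.
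Otherwise, an unbounded sequence in $\Phi_x$ would yield a recession direction on which $2\theta(w)-t$ is non-negative, whereas the only recession direction is $h$.
So $\psi_x$ is a finite convex function, and hence continuous.
Also, $\psi_x\geq0$ and $\psi_x(0)=0$, because $(x,0,0)\in C$ and $t\geq0$ on $C$.
Statement (i) holds because $\Phi_x\subseteq x+W_q+\R h$.

The map $x\mapsto\psi_x$ is positively homogeneous.
For $x,x'\in H$ and $x''\in\ri H$, Lemma~\ref{lem:fibres}(ii) gives
\[
\psi_{x+x'}+\psi_{x''}=\psi_{x+x'+x''}=\psi_x+\psi_{x'}+\psi_{x''}.
\]
So the map is additive on $H$, and extends linearly to $\spn H$.

Next, we show that each $\psi_x$ is a quadratic form.
By linearity, we may assume that $x$ spans a point $q$.
Since $k\geq2$, $q$ lies on a line $L\subseteq H$, which is round.
A three-dimensional subspace of $\spn L$ that contains $x$ and meets $\ri L$ includes infinitely many points of $L$, and any three of them are linearly independent.
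So there are points $q_1,q_2,q_3\neq q$, spanned by $x_1,x_2,x_3$, and real numbers $\lambda_i$ with $x=\sum_i\lambda_ix_i$.
Hence
\[
\psi_x=\lambda_1\psi_{x_1}+\lambda_2\psi_{x_2}+\lambda_3\psi_{x_3}.
\]
Write $(\Delta_\eta\psi)(\theta)\coloneqq\psi(\theta+\eta)-\psi(\theta)$, and consider any $\theta_1,\theta_2,\theta_3\in W^*$.
By Equation~\eqref{eq:spread}, there are $\eta_i\in W^*$ that agree with $\theta_i$ on $W_q$ and vanish on $W_{q_i}$.
By (i), $\Delta_{\eta_i}\psi_{x_i}=0$.
Since difference operators commute, we find, using (i) once more, that
\[
\Delta_{\theta_1}\Delta_{\theta_2}\Delta_{\theta_3}\psi_x
=\Delta_{\eta_1}\Delta_{\eta_2}\Delta_{\eta_3}\psi_x
=\sum_{i=1}^3\lambda_i\Delta_{\eta_1}\Delta_{\eta_2}\Delta_{\eta_3}\psi_{x_i}=0.
\]
By Fr\'echet's theorem, $\psi_x$ is a polynomial of degree at most two.
It is non-negative and vanishes at $0$, so it is a positive semidefinite quadratic form.

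For $x\in H$, the set $\Phi_x-x$ is the epigraph of a closed proper convex function on $W$, whose conjugate at $2\theta$ is $\psi_x(\theta)$.
By biconjugation \cite[Theorem~12.2]{rockafellar},
\begin{equation}\label{eq:epigraph}
(x,w,t)\in C\ \Leftrightarrow\ x\in H\text{ and }\psi_x(\theta)-2\theta(w)+t\geq0\text{ for all }\theta\in W^*.
\end{equation}

If $\psi_x(\theta)=0$, then scaling $\theta$ in Equation~\eqref{eq:epigraph} shows that $\theta(w)=0$ throughout $\Phi_x$.
For $x\in\ri H$, this fibre meets $\ri C$, so $\theta=0$, and $\psi_x$ is positive definite.
An $x$ on the relative boundary of $H$ is a sum of fewer than $k$ pure elements.
By (i) and Equation~\eqref{eq:spread}, $\psi_x$ is then singular.
Now suppose that $\psi_x$ were positive semidefinite for some $x\notin H$.
A segment from $\ri H$ to $x$ would cross the relative boundary at an element with a positive definite form, which is impossible.
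This proves (ii), and injectivity follows because $H$ is pointed.

Finally, (iii) is Equation~\eqref{eq:epigraph} in homogeneous form; by (ii), the case $s=0$ expresses that $x\in H$.
\end{proof}

Cones of the form in Lemma~\ref{lem:quadratic}(iii) are familiar from Rothaus's construction of homogeneous cones \cite{rothaus}, and so are the automorphisms in the next proof.

\begin{lemma}\label{lem:jordan}
An irreducible admissible cone of rank $k+1\geq3$ is a matrix sector.
\end{lemma}

\begin{proof}
We use induction on $k$, and proceed in four steps.

\emph{Step 1: a Jordan algebra of operators on $W$.}
There is an $o\in\ri H$ such that every $x\in\spn H$ can be written as
\begin{equation}\label{eq:spectral}
x=\sum_{i=1}^k\lambda_ic_i,\quad\text{with pure }c_i\in H\text{ and }\sum_{i=1}^kc_i=o.
\end{equation}
For $k=2$, any $o\in\ri H$ will do, because a two-dimensional subspace through $o$ and $x$ meets $H$ in a cone whose two edges are points.
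For $k\geq3$, $H$ is irreducible by Lemma~\ref{lem:round}, and so is a matrix sector by induction.
We then take for $o$ its Jordan unit, and apply the spectral theorem.

Use $\psi_o$ as an inner product to identify $W^*$ with $W$.
Write $\psi_x(\theta)=\langle Q_x\theta,\theta\rangle$ with $Q_x$ symmetric, so that $Q_o=I$.
In Equation~\eqref{eq:spectral}, the $k$ operators $Q_{c_i}$ have rank at most $d$, and they sum to the identity on a space of dimension $kd$.
So $W$ is the direct sum of their ranges, and they are the associated projections.
Being symmetric, they are mutually orthogonal projectors of rank $d$.
Hence $Q_x^2=\sum_i\lambda_i^2Q_{c_i}$.

It follows that $J\coloneqq\{Q_x\colon x\in\spn H\}$ is closed under squares, so it is a Euclidean Jordan algebra of symmetric operators.
Its squares are its positive semidefinite elements, which form a copy of $H$ by Lemma~\ref{lem:quadratic}(ii).
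By Lemma~\ref{lem:round}, $J$ is therefore simple, of rank $k$ and with constant $d$.
Its primitive idempotents are the orthogonal projectors onto the spaces $W_q$.
By Lemma~\ref{lem:quadratic}(iii), we may identify $C$ with
\[
\Bigl\{(A,w,t)\in J\oplus W\oplus\R\colon
\begin{pmatrix}A&w\\w^\top&t\end{pmatrix}\text{ is positive semidefinite}\Bigr\}.
\]

\emph{Step 2: the spaces $W_q$ cover $W$.}
Consider the pairs $(c,\theta)$, where $c$ is a primitive idempotent of $J$ and $\theta$ is a unit vector in its range.
They form a sphere bundle, which is a compact manifold without boundary of dimension $d(k-1)+(d-1)=kd-1$.
By Equation~\eqref{eq:spread}, $(c,\theta)\mapsto\theta$ is a continuous injection into the unit sphere of $W$.
This sphere has the same dimension, and it is connected because $kd\geq2$.
The image is closed, and open by invariance of domain, so it is the whole sphere.

\emph{Step 3: self-duality.}
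Equip $J\oplus W\oplus\R$ with the inner product
\[
\bigl\langle(A,w,t),(A',w',t')\bigr\rangle\coloneqq\tfrac1d\tr(AA')+2\langle w,w'\rangle+tt',
\]
where $\tr$ is the trace of operators on $W$.
For $\theta\in W$ and $s\in\R$, Step~2 provides a primitive idempotent $c$ with $c\theta=\theta$, which is unique if $\theta\neq0$.
Let
\[
z(\theta,s)\coloneqq(\lVert\theta\rVert^2c,\,s\theta,\,s^2).
\]
For $A\in J$, the operator $cAc$ is a multiple of $c$, because $c$ is primitive.
So $cAc=\frac1d\tr(Ac)\,c$, and therefore
\[
\bigl\langle(A,w,t),z(\theta,s)\bigr\rangle=\langle A\theta,\theta\rangle+2s\langle w,\theta\rangle+s^2t.
\]
This shows that $C$ is the dual of the convex cone generated by the $z(\theta,s)$.

That cone is $C$ itself.
On the one hand, $z(\theta,s)\in C$, because $\lVert\theta\rVert^2c-\theta\theta^\top$ is positive semidefinite.
On the other hand, $h=z(0,1)$, and by T5 each pure element outside $Z$ has the form $(\lambda c,w,t)$, with $\lambda>0$ and $c$ primitive.
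Semidefiniteness gives $cw=w$ and $t\geq\lVert w\rVert^2/\lambda$.
Choose $s$, and $\theta$ in the range of $c$, such that $\lVert\theta\rVert^2=\lambda$ and $s\theta=w$.
Then $(\lambda c,w,t)=z(\theta,s)+(t-s^2)h$ with $t\geq s^2$.
So $C$ is self-dual.

\emph{Step 4: homogeneity.}
For $\theta\in W$, invertible $B\in J$ and $\mu>0$, the maps
\begin{align*}
(A,w,t)&\mapsto\bigl(A,\,w+A\theta,\,t+2\langle w,\theta\rangle+\langle A\theta,\theta\rangle\bigr),\\
(A,w,t)&\mapsto(BAB,\,\mu Bw,\,\mu^2t)
\end{align*}
are invertible matrix congruences that preserve $J\oplus W\oplus\R$.
They are therefore automorphisms of $C$.
An interior element of $C$ is a positive definite matrix.
The first map with $\theta=-A^{-1}w$ sends it to some $(A,0,t')$ with $t'>0$.
The second, with $B=A^{-1/2}$ and $\mu=(t')^{-1/2}$, sends that to $(I,0,1)$.
So $C$ is homogeneous.

By the Koecher--Vinberg theorem, $C$ is the cone of squares of a simple Euclidean Jordan algebra of rank $k+1\geq3$.
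\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cones}]
Each sector is admissible and irreducible.
In rank one it is a ray, in rank two it is a round line, and in higher rank Lemma~\ref{lem:jordan} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly (ii) implies (i).
By Propositions~\ref{prop:faces} and~\ref{prop:revision} and Theorem~\ref{thm:cones}, (i) implies (iii).

Assume (iii).
By the same propositions, it suffices to construct maps $T_F$ that satisfy T1--T4 and map every face onto a face.
The faces of a direct sum are the direct sums of faces, so we can do this sector by sector, and take direct sums of the maps.

On a ray or a generalised bit, use the zero map for $\{0\}$ and the identity for the whole cone.
For a point spanned by $y$ with $y(\one)=1$, use $x\mapsto x(\one)y$.
All requirements are immediate.

On a matrix sector, use the maps $P_c$ of Section~\ref{sec:luders}.
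Then T1, T2 and T4 are standard properties of Peirce projections.
The intersection of the ranges of $P_c$ and $P_{c'}$ is a Jordan subalgebra, and is therefore spanned by its squares.
This gives T3.
The map $P_c$ is the limit, as $\epsilon\downarrow0$, of the quadratic representations of $c+\epsilon(\one-c)$, which are automorphisms of the cone.
Since the pure elements form a closed set, T5 holds, and the sector is admissible.

Now let $G$ be a face, and let $H'$ be the smallest face that includes $P_cG$.
Then $P_cG$ meets $\ri H'$.
Lemmas~\ref{lem:lift} and~\ref{lem:fibres} provide a face $Y\subseteq G$ with $\dim Y\leq\dim H'$ and $r(Y)\geq g(H')=r(H')$.
In a simple algebra, the dimension of a face is a strictly increasing function of its rank.
So both inequalities are equalities, and Lemma~\ref{lem:lift} gives $P_cY=H'$.
Hence $P_cG=H'$.
\end{proof}

\subsection{For Section~\ref{sec:luders}}

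\begin{proof}[Proof of Theorem~\ref{thm:luders}]
Let $e$ be the proposition with face $F$, and let $1_J$ be the unit of $J$.
Let $J=J_1\oplus J_{1/2}\oplus J_0$ be the orthogonal decomposition into eigenspaces of $u\mapsto c\circ u$.
Then $P_c$ is the projection onto $J_1$, and $T_F$ fixes $J_1\subseteq\spn F$.
We must show that $T_F$ vanishes on $J_{1/2}$ and on $J_0$.

For $J_{1/2}$, consider options $u$ of two types.
The first is an idempotent $u=b\leq c$ of $J$.
The second is an option $0\leq u\leq\one$ in another summand of $\U$, and then we let $b\coloneqq0$.
In both cases, let $a$ be the component of $e*u$ in $J$.
By E3 and E7, $0\leq a\leq1_J$.
For $x\in J_1$, we have
\[
\tr(x\circ a)=(T_Fx)(u)=x(u)=\tr(x\circ b).
\]
Hence $\tr(b\circ(1_J-a))=0$ and $\tr((c-b)\circ a)=0$.
Two positive elements that are orthogonal for the trace have Jordan product zero.
So $b\circ a=b$ and $(c-b)\circ a=0$, and therefore $c\circ a=b\in J_1$.
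This means that $a$ has no component in $J_{1/2}$, so $(T_Fm)(u)=\tr(m\circ a)=0$ for all $m\in J_{1/2}$.
The same equality holds for options $u\in J_{1/2}\oplus J_0$, because these vanish on $F$.
All these options together span $\U$, so $T_F$ vanishes on $J_{1/2}$.

The space $J_0$ is spanned by the primitive idempotents $w\leq1_J-c$.
Fix such a $w$, and let $p\leq c$ be any primitive idempotent.
As $J$ is simple, the joint Peirce space of $p$ and $w$, which lies in $J_{1/2}$, contains an $m$ with $m\circ m=p+w$.
Then $\frac12(p+m+w)$ is a primitive idempotent.
By T5, its image $\frac12(p+T_Fw)$ is pure, so $T_Fw$ is a multiple of $p$.

If $c$ is not primitive, there are two different choices for $p$, and so $T_Fw=0$.
If $c$ is primitive, then since $J$ has rank at least three, there is a primitive idempotent $p'$ orthogonal to both $c$ and $w$.
The face $G\coloneqq F\vee\face(p')$ meets $S$ in $P_{c+p'}S$.
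By the previous case $T_Gw=0$, and by T4, $T_Fw=T_FT_Gw=0$.
\end{proof}

\subsection{For Section~\ref{sec:bayes}}

\begin{proof}[Proof of Theorem~\ref{thm:bayes}]
By Proposition~\ref{prop:revision}, PR is equivalent to
\begin{equation}\label{eq:preservation}
T_FG\subseteq F\cap G\quad\text{for all faces $F,G$ with }F\cap G\neq\{0\}.
\end{equation}
Multiplication by indicators gives $T_FG=F\cap G$ for all faces, so it satisfies both WCL and PR.

Conversely, assume WCL and PR, so that $C$ is admissible.
Suppose that $C$ has a round line $L$.
As $r(C)\geq3$, there is a point $z\not\subseteq L$.
Fix a point $p\subseteq L$ and let $F\coloneqq p\vee z$.
For any other point $q\subseteq L$, the line $q\vee z$ differs from $F$, since otherwise $F=p\vee q=L$.
So these two lines meet in $z$, and Equation~\eqref{eq:preservation} gives $T_Fq\subseteq z$.
Letting $q$ tend to $p$, we find that $p=T_Fp\subseteq z$, a contradiction.

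By Lemma~\ref{lem:round}, all sectors are therefore rays.
So $\U$ is the space of gambles on the finite set $\mathscr{X}$ of normalised pure elements, with $|\mathscr{X}|\geq3$, and the faces correspond to the subsets of $\mathscr{X}$.

Let $\emptyset\neq E\subseteq\mathscr{X}$ and $x\in\mathscr{X}\setminus E$.
For each $y\in E$, Equation~\eqref{eq:preservation} for the faces of $E$ and $\{x,y\}$ shows that $T_Ex$ is a multiple of $y$.
If $|E|\geq2$, this implies that $T_Ex=0$.
If $E=\{y\}$, choose $y'\in\mathscr{X}\setminus\{x,y\}$; then $T_Ex=T_ET_{\{y,y'\}}x=0$ by T4.
So $T_E$ fixes the elements of $E$ and annihilates the other elements of $\mathscr{X}$.
Its adjoint is therefore multiplication by $\mathbb{I}_E$.
\end{proof}

\end{document}
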